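# On robust duality for semidefinite fractional programs of Lyapunov type: a characterization of the uncertainty sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the semidefinite fractional program that computes the best quadratic Lyapunov bound for an uncertain matrix $A+B\Delta C$, where $\Delta$ ranges over a compact set $\mathcal V$ of complex matrices. We prove that robust strong duality holds for all complex nominal data $(A,B,C)$ if and only if the convex hull of $\mathcal V$ acts on vectors as a complex matrix ball does. Every other compact set has a duality gap with $2\times2$ matrices $A$. The same sets are the only ones for which, for all complex nominal data, time variation of $\Delta$ does not increase the growth rate, or quadratic Lyapunov functions give the exact growth rate, or the Aizerman conjecture is true. For convex $\mathcal V$ containing the origin, we determine exactly which dilations of $\mathcal V$ close the duality gap. We also prove an analogous characterization for the joint spectral radius.

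**Keywords** Robust duality · Fractional programming · Quadratic stability · Aizerman problem

**Mathematics Subject Classification** 90C32 · 90C46 · 93D09

## 1 Introduction

An uncertain program satisfies robust strong duality if its robust counterpart and the optimistic counterpart of its dual have the same value, the latter being attained. A single scenario then certifies the robust optimal value. This principle is due to Beck and Ben-Tal [1], and was developed for convex and fractional programs by Jeyakumar and Li [2,3]. Sun and Chai [4] characterized it, for a given conic constraint system, through the robust characteristic cone. They also showed that constraint-wise scenario and interval uncertainty guarantee it in linear fractional programming. They asked about other structured fractional programs, broad classes of uncertainty sets, and the semidefinite cone.

We determine all compact uncertainty sets that guarantee robust strong duality for a basic semidefinite fractional program, the decay rate problem [5]. Let $\mathcal V\subseteq\mathbb C^{p\times q}$ be nonempty and compact. *Nominal data of order $n$* are triples
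$$\Sigma=(A,B,C)\in\mathbb C^{n\times n}\times\mathbb C^{n\times p}\times\mathbb C^{q\times n}.$$
"All nominal data" always includes all orders. With $A_\Delta=A+B\Delta C$, the uncertain problem is
$$\inf_{P\succ0}\ \max_{x\ne0}\ \frac{\operatorname{Re}x^*PA_\Delta x}{x^*Px}.\tag{UP}$$
Each ratio is linear fractional in the Hermitian variable $P$, so (UP) is a generalized fractional program. Its robust counterpart is
$$v_P=\inf\{r:\ P\succ0,\ \ A_\Delta^*P+PA_\Delta\preceq2rP\ \ \forall\Delta\in\mathcal V\}.\tag{RUP}$$
For fixed $\Delta$, the analogue of the Wolfe dual in [4] is
$$\max\{r:\ A_\Delta\Lambda+\Lambda A_\Delta^*\succeq2r\Lambda,\ \ \Lambda\succeq0,\ \operatorname{tr}\Lambda=1\}.\tag{DP}$$
Its value is the largest real part $\alpha(A_\Delta)$ of an eigenvalue of $A_\Delta$. The optimistic counterpart therefore has the value
$$v_D=\max_{\Delta\in\mathcal V}\alpha(A_\Delta).\tag{ODP}$$
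Between these values lies the growth rate $v_T$ of the differential inclusion $\dot x\in Ax+B\operatorname{co}(\mathcal VCx)$:
$$v_D\le v_T\le v_P .$$
Negativity of the three numbers means, respectively, stability for every constant scenario, uniform exponential stability for time-varying scenarios, and existence of a common quadratic Lyapunov function.

The three values are known to agree for a *matrix ball*
$$\{\Delta_0+LSR:\ \|S\|\le1\},$$
where $S$ is complex and the norm is the spectral norm [6,7]. For such balls the conjecture of Aizerman [8], that stability for all linear gains in a sector implies stability for all nonlinearities in that sector, is also true [9].

Negative results are known for particular sets. Quadratic and robust stability differ for real perturbations and for two independent blocks [10,11]. For real intervals the Aizerman conjecture fails [12], and quadratic Lyapunov functions are conservative under switching [13]. Classes of systems for which they are not conservative are surveyed in [14]. Exactness of scaling bounds has been classified among block structures [15,16]. The converse theorems in [17,18] produce quadratic multipliers, which in general depend on the frequency. To our knowledge, none of the three equalities above has been characterized among all compact uncertainty sets.

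We call $\mathcal V$ *round* if there are matrices $\Delta_0,L,R$ such that
$$\operatorname{co}(\mathcal Vz)=\{\Delta_0z+Lu:\ \|u\|\le\|Rz\|\}\qquad\text{for all }z\in\mathbb C^q.\tag{1}$$
Matrix balls, unit balls of unitarily invariant norms and the unitary group are round. Our contributions are as follows.

First, each of the identities $v_D=v_P$, $v_D=v_T$ and $v_T=v_P$ holds for all complex nominal data if and only if $\mathcal V$ is round. The same is true of the Aizerman property. No convexity, symmetry or block structure is assumed. Sufficiency is essentially classical, and the new content is necessity.

Second, for convex $\mathcal V\ni0$, we identify the dilations of $\mathcal V$ that close the duality gap for all nominal data. For the unit ball of an induced norm, the optimal factor is a product of two Banach–Mazur distances.

Third, we obtain the same characterization in discrete time, for the spectral radius, the joint spectral radius and the best ellipsoidal norm bound [19].

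Section 2 collects the tools. Section 3 proves the characterization. Section 4 treats the size of the gap, specific uncertainty sets and discrete time.

## 2 Mathematical preliminaries

Vector norms are Euclidean unless indicated otherwise, and co denotes the convex hull. Hermitian matrices form a real space with inner product $\langle\Theta,X\rangle=\operatorname{tr}\Theta X$. We write $\Theta^\perp$ for the orthogonal complement of $\Theta$ in this space, and $\Theta[\xi]=\xi^*\Theta\xi$.

Put $N=p+q$ and define
$$\Gamma(\mathcal V)=\{(z,w)\in\mathbb C^q\times\mathbb C^p:\ w\in\operatorname{co}(\mathcal Vz)\},$$
$$\mathcal K(\mathcal V)=\Big\{\sum_{j=1}^m\xi_j\xi_j^*:\ m\ge1,\ \xi_j\in\Gamma(\mathcal V)\Big\}.$$
We write $\Gamma$ and $\mathcal K$ when $\mathcal V$ is understood. The set $\Gamma$ is closed and invariant under complex scalars, and $\|w\|\le c\|z\|$ on $\Gamma$ for some constant $c$. The convex cone $\mathcal K$ has a compact base, so it is closed. If $\eta\eta^*\in\mathcal K$, then all the corresponding $\xi_j$ are multiples of $\eta$, and hence $\eta\in\Gamma$.

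A *trajectory* is a locally absolutely continuous function $x$ on $[0,\infty)$ such that
$$\dot x=Ax+Bw,\qquad(Cx,w)\in\Gamma\quad\text{a.e.}$$
for some measurable $w$. The number $v_T$ is the infimum of the $r$ for which there is a constant $c_r$ with $\|x(t)\|\le c_re^{rt}\|x(0)\|$ for all trajectories and all $t\ge0$. When necessary we write $v_P(\Sigma,\mathcal V)$, and similarly for the other values.

The union of the spectra of $A_\Delta$, $\Delta\in\operatorname{co}\mathcal V$, is the compact set
$$\sigma=\{\lambda:\ \lambda x=Ax+Bw\text{ for some }x\ne0\text{ and }w\text{ with }(Cx,w)\in\Gamma\}.\tag{2}$$
The values $v_P$ and $v_T$ depend only on $\Gamma$, and increase with it. By (2), the same holds for $v_D$ among convex sets.

**Lemma 2.1** *Problems (UP) and (DP) both have the value $\alpha(A_\Delta)$, and $v_D\le v_T\le v_P$.*

*Proof* Let $(r,\Lambda)$ be feasible for (DP), and let $A_\Delta^*P+PA_\Delta\preceq2sP$ with $P\succ0$. Taking traces gives $r\operatorname{tr}P\Lambda\le s\operatorname{tr}P\Lambda$, so $r\le s$. A unit eigenvector $x$ for a rightmost eigenvalue gives the feasible point $(\alpha(A_\Delta),xx^*)$. Lyapunov's theorem provides a matrix $P$ for each $s>\alpha(A_\Delta)$. This proves the first assertion.

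Constant scenarios give $v_D\le v_T$. A feasible pair $(r,P)$ for (RUP) is also feasible for $\operatorname{co}\mathcal V$. Thus $\frac d{dt}P[x]\le2rP[x]$ along trajectories, and $v_T\le v_P$. $\square$

We use the strict bounded real lemma in the following form; see [5,20,21].

**Lemma 2.2** *Let $M,B_1,C_1$ be complex matrices and let $G(s)=C_1(sI-M)^{-1}B_1$.*

(i) *If $\alpha(M)<r$ and $\|G(s)\|<1$ for $\operatorname{Re}s\ge r$, there is $P\succ0$ such that, for all $x,u$,*
$$2\operatorname{Re}x^*P(Mx+B_1u)-2rP[x]\le\|u\|^2-\|C_1x\|^2.$$

(ii) *If the spectral radius of $M$ is less than $r$ and $\|G(s)\|<1$ for $|s|\ge r$, there is $P\succ0$ such that, for all $x,u$,*
$$P[Mx+B_1u]-r^2P[x]\le\|u\|^2-\|C_1x\|^2.$$

The following decompositions are standard; compare [21,22].

**Lemma 2.3** (i) *If $T\in\mathbb C^{N\times n}$ and $TT^*\in\mathcal K$, there are vectors $x_j\in\mathbb C^n$ with $Tx_j\in\Gamma$ and $\sum_jx_jx_j^*=I$.*

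(ii) *If $X\succeq0$ and $\langle\Theta,X\rangle=0$, then $X$ is a sum of matrices $\eta\eta^*$ with $\Theta[\eta]=0$.*

*Proof* (i) Write $TT^*=\Xi\Xi^*$, where $\Xi$ has $m\ge n$ columns, all in $\Gamma$. Zero columns are allowed. The isometry $T^*y\mapsto\Xi^*y$ extends to an isometry $U^*:\mathbb C^n\to\mathbb C^m$. Then $TU=\Xi$ and $UU^*=I$. Take the columns of $U$.

(ii) Write $X=YY^*$ with $Y$ square. After multiplying $Y$ on the right by a unitary matrix, $Y^*\Theta Y$ is diagonal, with trace zero. A further multiplication by the unitary Fourier matrix makes all its diagonal entries zero. Take the columns of the resulting $Y$. $\square$

## 3 Robust strong duality for all nominal data: a complete characterization

We begin with sufficiency. For matrix balls this is the result of [6,7]. The last part of the proof removes convexity.

**Proposition 3.1** *If $\mathcal V$ is round, then $v_D=v_T=v_P$ for all nominal data.*

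*Proof* If $L=0$, then $\mathcal V$ is a singleton and Lemma 2.1 applies. Otherwise we may take $L$ injective in (1), by restricting it to $(\ker L)^\perp$. Put $M=A_{\Delta_0}$. By (2), $\lambda\in\sigma$ if and only if
$$\lambda x=Mx+BLu,\qquad x\ne0,\qquad\|u\|\le\|RCx\|\tag{3}$$
has a solution. In particular, $\sigma$ contains the spectrum of $M$.

Let $G(s)=RC(sI-M)^{-1}BL$. If $s\notin\sigma$, then $\|G(s)\|<1$. Indeed, a unit vector $u$ with $\|G(s)u\|\ge1$ would give the solution $x=(sI-M)^{-1}BLu$ of (3) with $\lambda=s$. Lemma 2.2(i) and (1) now yield
$$v_P\le\max_{\lambda\in\sigma}\operatorname{Re}\lambda .$$

It remains to show that *every boundary point $\lambda$ of $\sigma$ is an eigenvalue of some $A_\Delta$ with $\Delta\in\mathcal V$*. Take a solution of (3). If $\|u\|=\|RCx\|$, then $\Delta_0Cx+Lu$ is an extreme point of $\operatorname{co}(\mathcal VCx)$. It therefore belongs to $\mathcal VCx$, and we are done.

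Otherwise $u=SRCx$ for some $S$ with $\|S\|<1$. Fix $\Delta\in\mathcal V$ and put
$$\Delta(t)=(1-t)(\Delta_0+LSR)+t\Delta,\qquad g(s,t)=\det(sI-A_{\Delta(t)}).$$
For small complex $t$ we have $|1-t|\,\|S\|+|t|\le1$, so the graph of $\Delta(t)$ lies in $\Gamma$. Also $g(\lambda,0)=0$. If $g(\lambda,\cdot)\not\equiv0$, then Hurwitz's theorem gives a small zero of $g(s,\cdot)$ for every $s$ near $\lambda$. This would make $\lambda$ an interior point of $\sigma$. Hence $g(\lambda,1)=0$, as required. $\square$

For necessity we first remove degeneracies. Call $\mathcal V$ *reduced* if it is convex, contains $0$, and satisfies
$$\bigcap_{\Delta\in\mathcal V}\ker\Delta=\{0\},\qquad\sum_{\Delta\in\mathcal V}\operatorname{ran}\Delta=\mathbb C^p.$$
In that case $\Gamma$ spans $\mathbb C^N$.

Let $\mathcal V$ be convex with more than one point, and let $\Delta_*\in\mathcal V$. Then
$$\mathcal V=\Delta_*+U_1\mathcal V'U_2^*\tag{4}$$
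with $\mathcal V'$ reduced. Here the columns of $U_1$ are an orthonormal basis of $\sum\operatorname{ran}(\Delta-\Delta_*)$, and those of $U_2$ are an orthonormal basis of $(\bigcap\ker(\Delta-\Delta_*))^\perp$. If $\mathcal V'$ is round, so is $\mathcal V$. Data $(A',B',C')$ and a nonlinearity $\phi'$ for $\mathcal V'$ give
$$B=B'U_1^*,\quad C=U_2C',\quad A=A'-B\Delta_*C,\quad\phi(z)=\Delta_*z+U_1\phi'(U_2^*z)\tag{5}$$
for $\mathcal V$. The matrices $A_\Delta$ and the vector field $Ax+B\phi(Cx)$ are unchanged.

Let $\mathcal V$ be reduced, and put $Jw=(0,w)$. Call a Hermitian matrix $\Theta$ *admissible* if $\Theta[\xi]\ge0$ on $\Gamma$ and $J^*\Theta J\prec0$. Such forms are quadratic separators in the sense of [17]. The *contact set* of $\Theta$ is
$$Z(\Theta)=\{\xi\in\Gamma:\ \Theta[\xi]=0\}.$$
For $z\ne0$ the convex set $\mathcal Vz$ has more than one point, and $w\mapsto\Theta[(z,w)]$ is strictly concave. This function is therefore positive somewhere on $\mathcal Vz$. Completing the square gives
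$$\Theta[(z,w)]=\|Rz\|^2-\|L^{-1}(w-\Delta_0z)\|^2\tag{6}$$
with invertible $L$ and $R$. In particular, $\Theta$ is invertible.

The next proposition is the geometric core of the paper.

**Proposition 3.2** *Let $\mathcal V$ be reduced and not round. Then there are an admissible $\Theta$ and a Hermitian $\Psi\notin\mathbb R\Theta$ such that $Z(\Theta)$ spans $\mathbb C^N$ and $\Psi[\xi]=0$ for all $\xi\in Z(\Theta)$.*

*Proof* For admissible $\Theta$, the face $\mathcal K\cap\Theta^\perp$ consists of the sums of matrices $\xi\xi^*$ with $\xi\in Z(\Theta)$. If the conclusion fails, we therefore have:

(H) Whenever $\Theta$ is admissible and $\mathcal K\cap\Theta^\perp$ contains a positive definite matrix, this face spans $\Theta^\perp$.

We show that (H) forces $\mathcal V$ to be round.

*Step 1: one such face exists.* We use the determinant maximization argument of Kiefer and Wolfowitz [23]. Let $E=\operatorname{diag}(I_q,0)$. The set $\{X\in\mathcal K:\langle E,X\rangle=1\}$ is compact and convex, and it contains a positive definite matrix. Let $X_0\succ0$ maximize $\det X$ on it. The first-order condition is
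$$X_0^{-1}[\xi]\le N\,E[\xi]\qquad(\xi\in\Gamma).$$
Thus $NE-X_0^{-1}$ is admissible and orthogonal to $X_0$. Let $\Theta_0$ be its positive multiple of norm one. By (H), and because $\Theta_0$ is positive somewhere on $\Gamma$, the cone $\mathcal K$ has nonempty interior.

*Step 2: uniqueness of normals.* A *normal* at $X\in\partial\mathcal K$ is a matrix $\Theta$ of norm one that is nonnegative on $\mathcal K$ and orthogonal to $X$. Every boundary point has a normal. Suppose $X\succ0$ has an admissible normal $\Theta$, and let $\Theta'$ be any normal at $X$. For small $\varepsilon>0$, the matrix $\Theta+\varepsilon\Theta'$ is admissible. Its face contains $X$ and lies in $\Theta^\perp\cap\Theta'^\perp$. By (H), $\Theta'=\pm\Theta$. Since $\mathcal K$ has interior points, $\Theta'=\Theta$.

*Step 3: continuation.* Let $O=\{X\succ0:\langle\Theta_0,X\rangle=0\}$. This set is convex, and $O\cap\mathcal K$ is nonempty and closed in $O$. We prove that it is open in $O$.

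Fix $X_1\in O\cap\mathcal K$ and $X^\circ\in\operatorname{int}\mathcal K$. For $Y\in\Theta_0^\perp$ put
$$\gamma(Y)=\min\{t:\ Y+tX^\circ\in\mathcal K\},\qquad X(Y)=Y+\gamma(Y)X^\circ\in\partial\mathcal K.$$
The function $\gamma$ is finite, nonnegative and convex, hence continuous, and $\gamma(X_1)=0$. By Step 2, $\Theta_0$ is the only normal at $X_1$. By compactness of the unit sphere, the normals at $X(Y)$ tend to $\Theta_0$ as $Y\to X_1$.

For $Y$ in a small ball $O_1\subseteq O$ about $X_1$, it follows that $X(Y)\succ0$ and that its normals are admissible. So $X(Y)$ has a unique normal $\nu(Y)$, and $\nu$ is continuous by the same compactness argument. By (H), each $\nu(Y)$ exposes a face of codimension one. There are at most countably many such faces, since their relative interiors are disjoint open subsets of $\partial\mathcal K$. Thus $\nu(O_1)$ is connected and at most countable, and $\nu\equiv\Theta_0$. Since $\langle\Theta_0,X^\circ\rangle>0$, we get $\gamma=0$ on $O_1$. Hence $O_1\subseteq\mathcal K$, and by connectedness $O\subseteq\mathcal K$.

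*Step 4: conclusion.* If $\Theta_0[\eta]=0$, then $\eta\eta^*+tX_0\in O$ for $t>0$. Hence $\eta\eta^*\in\mathcal K$ and $\eta\in\Gamma$. Write $\Theta_0$ in the form (6). For each $z$, the convex set $\mathcal Vz$ lies in the ellipsoid on the right of (1) and contains its boundary. So (1) holds, a contradiction. $\square$

We deduce that failure of roundness is witnessed by two vectors. This is related to the theorem of Arocha, Bracho and Montejano [24] that a convex body whose complex line sections are discs is an ellipsoid; see also [25]. Those results are not used here.

**Proposition 3.3** *Let $\mathcal V$ be reduced and not round. Then there are $\xi,\xi'\in\Gamma$ such that $\xi+\xi'\notin\Gamma$ and $\xi-\xi'\notin\Gamma$.*

*Proof* Suppose there is no such pair. Take $\Theta,\Psi$ from Proposition 3.2 and let $Z=Z(\Theta)$. For $\xi,\xi'\in Z$ put
$$\ell(\xi,\xi')=\{t\in\mathbb C:\ \xi+t\xi'\in Z\},\qquad c=\xi^*\Theta\xi'.$$
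We have $\Theta[\xi+t\xi']=2\operatorname{Re}(tc)$ and $\Psi[\xi+t\xi']=2\operatorname{Re}(t\,\xi^*\Psi\xi')$. There are two cases.

(a) Let $c\ne0$. If $\operatorname{Re}(tc)>0$, then $\xi-t\xi'\notin\Gamma$, so $\xi+t\xi'\in\Gamma$. Since $\Gamma$ is closed, $\ell(\xi,\xi')$ is the whole real line $\{t:\operatorname{Re}(tc)=0\}$. As $\Psi$ vanishes on $Z$, we obtain $\xi^*\Psi\xi'\in\mathbb Rc$.

(b) Let $c=0$. Then $\ell(\xi,\xi')\cup-\ell(\xi,\xi')=\mathbb C$, and consequently $\xi^*\Psi\xi'=0$.

Fix $\zeta\in Z\setminus\{0\}$, and let $a(\xi)=\zeta^*\Theta\xi$ and $b(\xi)=\zeta^*\Psi\xi$. By (a) and (b), the product $\bar ab$ is real on $Z$, and $b$ vanishes at every point of $Z$ where $a$ does.

We claim that $b/a$ is constant on $Z\cap\{a\ne0\}$. Otherwise there are $\xi,\xi'\in Z$ with $a(\xi)=a(\xi')=1$ and distinct real values $\beta=b(\xi)$, $\beta'=b(\xi')$. For $t\in\ell(\xi,\xi')$,
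$$0=\operatorname{Im}\big((1+\bar t)(\beta+t\beta')\big)=(\beta'-\beta)\operatorname{Im}t.$$
Thus $\ell(\xi,\xi')\subseteq\mathbb R$. This excludes case (b) for this pair, so $\ell(\xi,\xi')=\mathbb R$ by (a). Then $\xi-\xi'\in Z$. At this point $a=0$ and $b\neq0$, a contradiction.

Since $Z$ spans $\mathbb C^N$, the claim shows that $\Psi\zeta$ is a real multiple of $\Theta\zeta$. Hence every nonzero vector of $Z$ is an eigenvector of $\Theta^{-1}\Psi$. For any two such vectors $\xi,\xi'$, cases (a) and (b) give some $t\ne0$ with $\xi+t\xi'\in Z$. Their eigenvalues must therefore agree. It follows that $\Psi\in\mathbb R\Theta$, contrary to its choice. $\square$

All our counterexamples have a common form. Given vectors $\eta_k=(z_k,w_k)\in\mathbb C^N$ and distinct real numbers $\omega_k$, $k=1,\dots,n$, define
$$T=\begin{pmatrix}C\\W\end{pmatrix}=[\eta_1\ \cdots\ \eta_n],\qquad F=\operatorname{diag}(i\omega_1,\dots,i\omega_n),\qquad A=F-BW.\tag{7}$$
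The matrix $B$ is still free. Whatever its value, $Ax+BWx=Fx$.

**Proposition 3.4** *For data of the form (7), the following hold.*

(i) *If $TT^*\in\mathcal K(\mathcal V)$, then $v_P(\Sigma,\mathcal V)\ge0$ for every $B$.*

(ii) *If $\mathcal W$ is nonempty, compact and convex and no $\eta_k$ lies in $\Gamma(\mathcal W)$, then $v_D(\Sigma,\mathcal W)<0$ for some $B$.*

*Proof* (i) Take the vectors $x_j$ of Lemma 2.3(i). There are $\Delta_j\in\operatorname{co}\mathcal V$ with $\Delta_jCx_j=Wx_j$, so $A_{\Delta_j}x_j=Fx_j$. If $(r,P)$ is feasible for (RUP), then
$$r\operatorname{tr}P\ge\sum_j\operatorname{Re}x_j^*PFx_j=\operatorname{Re}\operatorname{tr}PF=0.$$

(ii) Since $w_k\notin\mathcal Wz_k$, separation gives a row vector $b_k$ with
$$\operatorname{Re}b_k(\Delta z_k-w_k)\le-1\qquad(\Delta\in\mathcal W).$$
Let $B_0$ have the rows $b_k$, and put $B=\varepsilon B_0$. Then $A_\Delta=F+\varepsilon M_\Delta$, where $M_\Delta=B_0(\Delta C-W)$. The diagonal entries of $M_\Delta$ have real parts at most $-1$.

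Define $Y$ by $Y_{kk}=0$ and $Y_{kl}=(M_\Delta)_{kl}/(F_{ll}-F_{kk})$ for $k\ne l$. Uniformly in $\Delta\in\mathcal W$,
$$(I+\varepsilon Y)^{-1}A_\Delta(I+\varepsilon Y)=F+\varepsilon\operatorname{diag}(M_\Delta)+O(\varepsilon^2).\tag{8}$$
Gershgorin's theorem gives $v_D\le-\varepsilon+O(\varepsilon^2)$, which is negative for small $\varepsilon>0$. $\square$

We can now prove the main result. Smoothness below is meant in the real sense.

**Theorem 3.1** (Characterization of the Uncertainty Sets) *Let $\mathcal V\subseteq\mathbb C^{p\times q}$ be nonempty and compact. The following are equivalent.*

(i) *$\mathcal V$ is round.*

(ii) *Robust strong duality, $v_D=v_P$, holds for all complex nominal data.*

(iii) *$v_D=v_T$ for all complex nominal data.*

(iv) *$v_T=v_P$ for all complex nominal data.*

(v) *For all complex nominal data with $\alpha(A_\Delta)<0$ for every $\Delta\in\operatorname{co}\mathcal V$, and for every smooth, globally Lipschitz $\phi:\mathbb C^q\to\mathbb C^p$ with $\phi(z)\in\operatorname{co}(\mathcal Vz)$ for all $z$, every solution of*
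$$\dot x=Ax+B\phi(Cx)\tag{9}$$
*tends to zero.*

*If $\mathcal V$ is not round, then (ii) fails in order $2$, (iv) fails in some order less than $(p+q)^2$, and (v) fails with a nonconstant periodic solution.*

*Proof* By Proposition 3.1, (i) implies (ii)–(iv). It also implies (v), since then $v_T=v_D<0$ and the solutions of (9) are trajectories.

Assume that $\mathcal V$ is not round. Passing to $\operatorname{co}\mathcal V$ leaves $v_T$, $v_P$ and (v) unchanged, and does not decrease $v_D$. By (4) and (5), it suffices to construct counterexamples when $\mathcal V$ is reduced.

*Failure of* (ii). Take $\xi,\xi'$ from Proposition 3.3, and put
$$\eta_1=\tfrac12(\xi+\xi'),\qquad\eta_2=\tfrac12(\xi-\xi').\tag{10}$$
Neither vector belongs to $\Gamma$, whereas
$$\eta_1\eta_1^*+\eta_2\eta_2^*=\tfrac12(\xi\xi^*+\xi'\xi'^*)\in\mathcal K.$$
Proposition 3.4 gives data of order $2$ with $v_D<0\le v_P$.

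*Failure of* (iii) *and* (v). Write the same vectors as
$$\xi=\big(z_1+z_2,\,(M+D)(z_1+z_2)\big),\qquad\xi'=\big(z_1-z_2,\,(M-D)(z_1-z_2)\big),$$
with $M\pm D\in\mathcal V$. Then
$$\eta_1=(z_1,\,Mz_1+Dz_2),\qquad\eta_2=(z_2,\,Mz_2+Dz_1).$$
Since $M\in\mathcal V$ and $\eta_1\notin\Gamma$, we have $Dz_2\ne0$. Hence $z_2\ne0$ and $\eta_3:=(0,Dz_2)\notin\Gamma$.

Let $s(t)$ be a Fejér mean of $\operatorname{sign}(\sin t)$. It is a real trigonometric polynomial with only odd harmonics, and $\max|s|<1$. The mean value $\mu$ of $s^2$ tends to $1$ as the degree increases. Since $\Gamma$ is closed, we can fix the degree so that $s\not\equiv0$ and $\eta_1-(1-\mu)\eta_3\notin\Gamma$.

Put $z(t)=z_1+s(t)z_2$ and
$$f(t)=\big(z(t),\,(M+s(t)D)z(t)\big).$$
By convexity, $f(t)\in\Gamma$ for all $t$. On the other hand,
$$f=\big(\eta_1-(1-\mu)\eta_3\big)+s\,\eta_2+(s^2-\mu)\,\eta_3.$$
The three terms contain, respectively, the zeroth, the odd and the nonzero even harmonics. So every nonzero Fourier coefficient of $f$ lies outside $\Gamma$.

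Use these finitely many coefficients as the columns of $T$ in (7), and their frequencies as the $\omega_k$. Proposition 3.4(ii) gives $B$ with $v_D<0$. The nonconstant periodic function $x(t)=(e^{i\omega_kt})_k$ satisfies $Tx=f$. Therefore
$$\dot x=Fx=Ax+B(M+s(t)D)Cx.$$
Thus $v_T\ge0$, and (iii) fails.

Because $z_2\ne0$ and $\max|s|<1$, there is a smooth, compactly supported function $\psi:\mathbb C^q\to[-1,1]$ with
$$\psi(z_1+\tau z_2)=\tau\qquad\text{for real }\tau\text{ with }|\tau|\le\max|s|.$$
The map $\phi(z)=(M+\psi(z)D)z$ is smooth and globally Lipschitz, and $\phi(z)\in\mathcal Vz$. The function $x(t)$ solves (9), so (v) fails.

*Failure of* (iv). Take $\Theta,\Psi$ from Proposition 3.2, and let $Z=Z(\Theta)$. Since $Z$ spans $\mathbb C^N$, there is $X\succ0$ in $\mathcal K\cap\Theta^\perp$. We first find new vectors $\eta_1,\dots,\eta_n$, with $n<N^2$, such that
$$X=\sum_k\eta_k\eta_k^*,\qquad\Theta[\eta_k]=0,\qquad\Psi[\eta_k]\ne0,\qquad\eta_k^*\Theta\eta_l\ne0\quad(k\ne l).\tag{11}$$

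By (6), the set $\mathcal N=\{\eta\ne0:\Theta[\eta]=0\}$ is a connected real analytic manifold, diffeomorphic to $(0,\infty)\times S^{2q-1}\times S^{2p-1}$. By Lemma 2.3(ii), the convex cone generated by $\{\eta\eta^*:\eta\in\mathcal N\}$ contains a neighbourhood of $X$ in $\Theta^\perp$. This has two consequences.

First, neither $\Psi[\cdot]$ nor any nonzero linear functional vanishes identically on $\mathcal N$. By analyticity, their zero sets are nowhere dense in $\mathcal N$.

Second, $X$ is a combination with positive coefficients of finitely many matrices $\eta_k\eta_k^*$, $\eta_k\in\mathcal N$, that span $\Theta^\perp$. To see this, decompose the vertices of a small simplex in $\Theta^\perp$ centred at $X$. Because the matrices span $\Theta^\perp$, this property survives small perturbations of the $\eta_k$ within $\mathcal N$.

Recall that $\Theta$ is invertible. Perturbing the vectors one at a time, we obtain the last two conditions in (11). Carathéodory's theorem for cones reduces their number to at most $\dim\Theta^\perp=N^2-1$. Rescaling gives (11).

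Use these vectors in (7), with $\omega_k=2^k$. The differences $\omega_l-\omega_k$, $k\ne l$, are pairwise distinct. The Hermitian matrix $H=T^*\Theta T$ has zero diagonal and nonzero off-diagonal entries. Define a Hermitian matrix $P$ by
$$P_{kl}=\frac{H_{kl}}{i(\omega_k-\omega_l)}\qquad(k\ne l),$$
with diagonal entries so large that $P\succ0$. Then $PF+F^*P=-H$. Choose
$$B=-P^{-1}T^*\Theta J.$$
Since $TT^*=X\in\mathcal K$, Proposition 3.4(i) gives $v_P\ge0$. We show that $v_T<0$.

Along a trajectory put $y=w-Wx$. Then $\dot x=Fx+By$ and $Tx+Jy=(Cx,w)\in\Gamma$. Hence
$$\frac d{dt}P[x]=-H[x]-2\operatorname{Re}x^*T^*\Theta Jy=-\Theta[Tx+Jy]+\Theta[Jy].\tag{12}$$
Both terms on the right are nonpositive. Trajectories are preserved by scaling and by time shifts. So it suffices to find $\theta<1$ such that $P[x(1)]\le\theta P[x(0)]$ for all trajectories.

If there is no such $\theta$, there are trajectories $x_m$ with $P[x_m(0)]=1$ and $P[x_m(1)]\to1$. By (12) and $J^*\Theta J\prec0$,
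$$y_m\to0\ \text{ in }L^2(0,1),\qquad\Theta[Tx_m+Jy_m]\to0\ \text{ in }L^1(0,1).$$
Along a subsequence, both limits hold almost everywhere and $x_m(0)\to c\ne0$. Then $x_m(t)\to e^{tF}c$ uniformly on $[0,1]$. Since $\Gamma$ is closed, $Te^{tF}c\in Z$ for almost all, and hence for all, $t\in[0,1]$. In particular,
$$\sum_{k\ne l}\bar c_kc_lH_{kl}\,e^{i(\omega_l-\omega_k)t}=0\qquad(0\le t\le1).\tag{13}$$
These exponentials are linearly independent, and $H_{kl}\ne0$. So exactly one coordinate $c_k$ is nonzero. Then $\eta_k\in Z$, which contradicts $\Psi[\eta_k]\ne0$. Thus $v_T<0\le v_P$. $\square$

*Remark 3.1* For a round set, the proof of Proposition 3.1 shows that $v_P$ is the infimum of the $r$ for which the inequality of Lemma 2.2(i), with $M=A_{\Delta_0}$, $B_1=BL$ and $C_1=RC$, has a solution $P\succ0$. Thus, whenever $\mathcal V$ guarantees robust strong duality, (RUP) can be solved by bisection over a single linear matrix inequality.

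## 4 Duality gaps under specific uncertainty and in discrete time

### 4.1 Scenario, interval and norm-bounded uncertainty

When robust strong duality fails, one may try to restore a single-scenario bound by allowing a larger uncertainty set in the dual. The next theorem says exactly when a dilation suffices. The separation argument follows the pattern of Hilbert space factorization theorems; see [26].

**Theorem 4.1** *Let $\mathcal V$ be compact and convex with $0\in\mathcal V$, and let $\kappa\ge1$. The following are equivalent.*

(i) *$v_P(\Sigma,\mathcal V)\le v_D(\Sigma,\kappa\mathcal V)$ for all complex nominal data $\Sigma$.*

(ii) *There is a matrix ball $\mathcal B$ with $\mathcal Vz\subseteq\mathcal Bz\subseteq\kappa\mathcal Vz$ for all $z\in\mathbb C^q$.*

*Proof* (ii) ⇒ (i): Monotonicity and Proposition 3.1 give
$$v_P(\Sigma,\mathcal V)\le v_P(\Sigma,\mathcal B)=v_D(\Sigma,\mathcal B)\le v_D(\Sigma,\kappa\mathcal V).$$

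(i) ⇒ (ii): The case $\mathcal V=\{0\}$ is trivial. By (4) and (5) with $\Delta_*=0$, we may assume that $\mathcal V$ is reduced. Let $\mathcal K'$ be the convex set of nonempty finite sums of matrices $\eta\eta^*$ with $\eta\notin\Gamma(\kappa\mathcal V)$. By (i) and Proposition 3.4, $\mathcal K'$ is disjoint from $\mathcal K(\mathcal V)$. Both sets are invariant under positive scaling, so separation gives a Hermitian $\Theta\ne0$ with
$$\Theta[\xi]\ge0\quad(\xi\in\Gamma(\mathcal V)),\qquad\Theta[\eta]\le0\quad(\eta\notin\Gamma(\kappa\mathcal V)).$$

For $w\ne0$, the form $\Theta$ is nonpositive near $Jw$. Suppose $\Theta[Jw]=0$. Then, for all small $\eta$,
$$2\Theta[\eta]=\Theta[Jw+\eta]+\Theta[Jw-\eta]\le0.$$
So $\Theta\preceq0$, and the spanning set $\Gamma(\mathcal V)$ lies in $\ker\Theta$. This contradicts $\Theta\ne0$.

Hence $\Theta$ is admissible. By (6), $\{\xi:\Theta[\xi]\ge0\}=\Gamma(\mathcal B)$ for a matrix ball $\mathcal B$. This set contains $\Gamma(\mathcal V)$. It is the closure of $\{\xi:\Theta[\xi]>0\}$, and so is contained in $\Gamma(\kappa\mathcal V)$. $\square$

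Let $\kappa(\mathcal V)\in[1,\infty]$ be the infimum of the factors $\kappa$ satisfying Theorem 4.1. For a finite-dimensional complex normed space $E$, let $d(E)$ be its Banach–Mazur distance to the Euclidean space of the same dimension.

**Corollary 4.1** (i) *If $\mathcal V$ is compact and $\operatorname{co}\mathcal V$ is a polytope with more than one point, then all statements of Theorem 3.1 fail. This includes nontrivial scenario uncertainty and real interval uncertainty.*

(ii) *If $\mathcal V\ne\{0\}$ is a compact convex set of real matrices containing $0$, then $\kappa(\mathcal V)=\infty$.*

(iii) *If $\mathcal V$ is the unit ball of the operator norm from $E_1=(\mathbb C^q,\|\cdot\|_{E_1})$ to $E_2=(\mathbb C^p,\|\cdot\|_{E_2})$, then*
$$\kappa(\mathcal V)=d(E_1)\,d(E_2).$$
*In particular, $\kappa(\mathcal V)=\sqrt{pq}$ for the complex interval set $\{\Delta:|\Delta_{jk}|\le1\text{ for all }j,k\}$.*

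*Proof* A complex ellipsoid with more than one point has infinitely many extreme points, and is not contained in $\mathbb R^p$. Choose a real vector $z$ for which $\mathcal Vz$ is not a singleton. Then (i) follows from (1), and (ii) follows from Theorem 4.1.

In (iii), the Hahn–Banach theorem gives $\mathcal Vz=\{w:\|w\|_{E_2}\le\|z\|_{E_1}\}$. These sets are symmetric. So if the inclusions in Theorem 4.1(ii) hold with centre $\Delta_0$, they hold with centre $-\Delta_0$, and by convexity with centre $0$. They force $L$ to be surjective and $R$ to be injective, so both may be taken invertible. The inclusions then say that
$$1\le\frac{\|Rz\|}{\|z\|_{E_1}}\cdot\frac{\|w\|_{E_2}}{\|L^{-1}w\|}\le\kappa\qquad(z\ne0,\ w\ne0).$$
The two factors vary independently. The least possible ratios of their maxima to their minima are $d(E_1)$ and $d(E_2)$, which proves the formula. The interval set corresponds to $E_1=\ell_1^q$ and $E_2=\ell_\infty^p$, whose distances are $\sqrt q$ and $\sqrt p$ [26]. $\square$

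*Remark 4.1* If $\mathcal V$ is invariant under complex conjugation, then real nominal data suffice in Theorem 3.1(ii), (iii) and Theorem 4.1(i), at the cost of doubling the order.

Indeed, the matrices in (4) can then be chosen real. In (7), shift the frequencies so that they are positive. Append the columns $\bar\eta_k$, with frequencies $-\omega_k$ and separating rows $\bar b_k$. Proposition 3.4(ii) applies unchanged. The vectors $(x_j,0)$ still prove $v_P\ge0$. In the construction for (iii), $(e^{i\omega t}x(t),0)$ is a trajectory, where $\omega$ is the shift. Finally, the change of basis $\left(\begin{smallmatrix}I&iI\\I&-iI\end{smallmatrix}\right)$ makes $A$, $B$ and $C$ real.

### 4.2 Discrete time

The discrete-time robust fractional program and the value of its optimistic dual are
$$\rho_P=\inf_{P\succ0}\ \max_{\Delta\in\mathcal V,\ x\ne0}\left(\frac{P[A_\Delta x]}{P[x]}\right)^{1/2},\qquad\rho_D=\max_{\Delta\in\mathcal V}\rho(A_\Delta),$$
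where $\rho$ is the spectral radius. Between them lies the joint spectral radius
$$\rho_T=\lim_{m\to\infty}\ \max_{\Delta_1,\dots,\Delta_m\in\mathcal V}\|A_{\Delta_m}\cdots A_{\Delta_1}\|^{1/m}.$$
Neither $\rho_P$ nor $\rho_T$ changes when $\mathcal V$ is replaced by its convex hull.

**Theorem 4.2** *Let $\mathcal V$ be nonempty and compact. Each of the identities $\rho_D=\rho_P$, $\rho_D=\rho_T$ and $\rho_T=\rho_P$ holds for all complex nominal data if and only if $\mathcal V$ is round. If $\mathcal V$ is not round, then $\rho_D<\rho_T$ for some data of order $2$.*

*Proof* Let $\mathcal V$ be round. The case of a singleton is classical. Otherwise, the proof of Proposition 3.1 shows that $\|G(s)\|<1$ outside $\sigma$, and that each boundary point of $\sigma$ is an eigenvalue of some $A_\Delta$ with $\Delta\in\mathcal V$. Lemma 2.2(ii) gives $\rho_P\le\max_{\lambda\in\sigma}|\lambda|=\rho_D$.

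Now let $\mathcal V$ be non-round. As before, we may assume that it is reduced. Take the columns (10), and put
$$F=\operatorname{diag}(1,-1),\qquad B=\varepsilon FB_0,\qquad A=F-BW,$$
with $B_0$ as in Proposition 3.4(ii). The computation (8), applied to $FM_\Delta$, shows that each eigenvalue of $A_\Delta$ is within $O(\varepsilon^2)$ of some $F_{kk}(1+\varepsilon(M_\Delta)_{kk})$, uniformly in $\Delta$. So $\rho_D<1$ for small $\varepsilon>0$. The matrix $T$ maps $(1,1)$ and $(1,-1)$ to $\xi,\xi'\in\Gamma$. Suitable matrices $A_\Delta$ therefore act on these two vectors as $F$ does, and interchange them. Hence $\rho_T\ge1$.

For the remaining identity, take the columns (11), and let $F=\operatorname{diag}(e^{i\omega_k})$ with $\omega_k=2^{k-n}$. The numbers $e^{i(\omega_l-\omega_k)}$, $k\ne l$, are distinct and different from $1$. Since $H=T^*\Theta T$ has zero diagonal, the equation $F^*PF-P=-H$ has a Hermitian solution whose diagonal entries all equal an arbitrary real number $\gamma$. Put
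$$B=-P^{-1}FT^*\Theta J,\qquad A=F-BW.$$
As $\gamma\to\infty$ we have $B^*PB\to0$. Fix $\gamma$ so that $P\succ0$ and $J^*\Theta J+B^*PB\prec0$. With $y=(\Delta C-W)x$,
$$P[A_\Delta x]-P[x]=-\Theta[Tx+Jy]+y^*(J^*\Theta J+B^*PB)y\le0.$$

Suppose equality holds in $n^2$ consecutive steps starting from $c\ne0$. Then $y=0$ at each step, and $TF^tc\in Z(\Theta)$ for $t=0,\dots,n^2-1$. So the sum in (13) vanishes for these $t$. The Vandermonde determinant shows that exactly one $c_k$ is nonzero. Then $\eta_k\in Z(\Theta)$, contrary to (11). By compactness, all products of length $n^2$ have norm at most some $\theta<1$ in the norm defined by $P$. Thus $\rho_T<1$.

Finally, take $x_j$ and $\Delta_j$ as in Proposition 3.4(i). For every $P'\succ0$,
$$\sum_jP'[A_{\Delta_j}x_j]=\operatorname{tr}F^*P'F=\operatorname{tr}P'=\sum_jP'[x_j].$$
Hence $\rho_P\ge1$. $\square$

## 5 Conclusions

For the decay rate problem, a compact uncertainty set guarantees robust strong duality for all complex nominal data exactly when it is round. In contrast with the constraint-wise linear fractional case in [4], no nontrivial polytope does so. Roundness is also necessary for each of two weaker properties, when required for all complex nominal data: that constant scenarios determine the growth rate, and that quadratic Lyapunov functions determine it. It likewise characterizes the Aizerman property. In this sense the classical theorems for complex matrix balls admit no essentially different compact uncertainty set.

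Several questions remain open. Our continuous-time counterexamples to Theorem 3.1(iii) and (v) come with no bound on their order. We have not shown that real nominal data suffice in (iv) and (v) for conjugation-invariant sets. It would also be useful to have exact analogues of Theorem 4.1 for the two gaps involving $v_T$.
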